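\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\begin{document}

\title{Learning Time-Varying Graphs from Incomplete Signals:\\
Corrected Guarantees with Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the guarantees stated by Peng and Shen for jointly
estimating graph Laplacians and missing signal values. Their convergence
theorem asserts that a proximal ADMM has finite length and reaches a
stationary point. It cannot be proved at full strength, because its hypotheses
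allow an orbit of period twelve. We prove its conclusions under corrected
hypotheses, using three short lemmas and no descent estimate for the augmented
Lagrangian. The original parameter condition is replaced by a lower bound on the
proximal weight of the signal. For two or more graphs we also assume strict
complementarity, which becomes unnecessary if the sign constraint is moved to
the preceding subproblem. The accompanying statistical error bound is also
false, for every choice of the penalties, and we give a short proof of a
corrected bound.
\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{raph} signal processing often has to start without a graph.
The topology must be inferred from measurements, which may have gaps and may come
from a network that changes. For complete data, Yuan \emph{et al.}~\cite{yuan}
estimate several Laplacians together by adding a fusion penalty to a Gaussian
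likelihood. Peng and Shen~\cite{ps} treat incomplete data by making the signals
unknowns as well. They solve the resulting non-convex problem by a proximal
alternating direction method of multipliers (PADMM), and they state a convergence
theorem \cite[Thm.~1]{ps} and an error bound \cite[Thm.~2]{ps}.

The usual analysis of non-convex PADMM shows that a modified augmented Lagrangian
decreases and then applies the Kurdyka--\L ojasiewicz (K\L) inequality
\cite{bot,yashtini}. It needs a smooth block that controls the increments of
all the multipliers. The ten lemmas behind \cite[Thm.~1]{ps} follow this plan,
although no such block is available there. At one step, in the proof of Lemma~7,
the norm of a multiplier is equated with the norm of its increment.

We use a different feature of the problem: it is convex once the signals are
fixed. All the remaining updates then form one proximal-point step for that convex
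problem. If the signals move slowly, the error of this step shrinks geometrically
until it is small compared with the gradient of a reduced objective. From then on,
the method is gradient descent with a small relative error.

Our contributions are the following; see also Table~\ref{tab}.
\begin{itemize}
\item[(1)] We prove finite length and convergence to a stationary point under
corrected hypotheses, without assuming bounded iterates (Theorem~\ref{thm:conv}).
\item[(2)] We prove a corrected error bound, which applies to stationary points
and does not require global optimality (Theorem~\ref{thm:stat}).
\item[(3)] We disprove both original statements
(Propositions~\ref{prop:cycle}--\ref{prop:stat}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Convergence to a stationary point, for $K$ graphs and signal proximal weight $\tau_1$}
\label{tab}
\begin{tabular}{lll}
\toprule
Iteration & Hypotheses besides $J\succ0$ & Status\\
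\midrule
PADMM of \cite{ps} & those of \cite[Thm.~1]{ps}, even with $K=1$ & false (Proposition~\ref{prop:cycle})\\
PADMM of \cite{ps} & large $\tau_1$, and $K=1$ or strict complementarity & true (Theorem~\ref{thm:conv})\\
Sign constraint moved to the $C$-step & large $\tau_1$ & true (Theorem~\ref{thm:conv})\\
Clipped $D$-step of \cite{ps}, $J$ not diagonal & any algorithmic parameters & false (Proposition~\ref{prop:clip})\\
\bottomrule
\end{tabular}
\end{table}

The ingredients have precedents. The proximal-point reading of splitting methods
comes from \cite{eb,hy}. Tracking an inner solution with one step per outer
iteration is developed in \cite{sv,dv}. Zhang and Luo~\cite{zl} combine a slowly
moving variable with an error bound obtained from strict complementarity by
compactness, and our final summation is that of \cite{ama}. The closest recent work
is by Lin, Yang, Chen and Ma~\cite{lin}. They obtain finite length for ADMM with two
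nonsmooth blocks from an error bound assumed only at KKT points, using a large
penalty, a Lyapunov function and weighted summation by parts. Their splittings
differ from the one here, and their smooth term has a globally Lipschitz gradient.
We need no augmented Lyapunov function, because the relative-error condition
persists once it holds.

\textbf{\textit{Synopsis:}} Sections~\ref{sec:model} and~\ref{sec:alg} recall the
problem and the algorithm. Section~\ref{sec:theory} states the guarantees,
Section~\ref{sec:counter} gives the counterexamples, and
Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

\textbf{\textit{Notations:}} An unmarked norm is the Euclidean norm of all entries,
and $\|\cdot\|_2$ is the spectral norm. The sum of the absolute off-diagonal entries
is $\|\cdot\|_{1,\mathrm{off}}$. Vector inequalities, the product $\odot$ and
$[x]_-=\min\{x,0\}$ act entrywise. We write $e_{ij}=e_i-e_j$. For a tuple
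$L=(L_1,\dots,L_K)$, the vector of $(i,j)$ entries is $l_{ij}\in\mathbb R^K$, and
likewise for other letters.

\section{Signal Model and Problem Formulation}\label{sec:model}
\subsection{Graph Signal Model}
Let $N\ge2$, and let $\mathcal L$ consist of the symmetric $N\times N$ matrices with
zero row sums and nonpositive off-diagonal entries. Let the columns of $F$ be an
orthonormal basis of $\mathbf 1^\perp$. Each $L_k\in\mathcal L$ equals $FG_kF^T$ for a
unique $G_k\succeq0$, and $\tr G_k=\|L_k\|_{1,\mathrm{off}}$.

For $k=1,\dots,K$, a connected graph with Laplacian $L_k^*$ generates a matrix $X_k^*$
with $n_k$ independent $\mathcal N(0,(L_k^*)^\dagger)$ columns. One observes
$Y_k=M_k\odot(X_k^*+\Xi_k)$. The entries of $M_k$ are Bernoulli$(p_k)$ and those of
$\Xi_k$ are $\mathcal N(0,\sigma_k^2)$, all independent of each other and of the
signals. The convergence results hold for arbitrary data and do not use this model.

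\subsection{Problem Formulation}
Fix $\alpha\ge0$, $\beta>0$ and $A\in\mathbb R^{K\times K}$. Put $J=A^TA$,
$n=\sum_kn_k$, $\omega_k=n_k/n$ and $\gamma=2\alpha/n$. The estimator of \cite{ps}
minimizes, over $X$ and $L\in\mathcal L^K$,
\begin{equation}\label{eq:f}
f(X,L)=h(X,G)+\sum_k(\gamma\tr G_k-\omega_k\log\det G_k)+\beta\sum_{i\ne j}\|Al_{ij}\|,
\end{equation}
where
\[
h(X,G)=h_0(X)+\sum_k\langle B_k(X),G_k\rangle,\quad
h_0(X)=\sum_k\frac{\|M_k\odot(X_k-Y_k)\|^2}{n\sigma_k^2},\quad
B_k(X)=\frac{F^TX_kX_k^TF}{n}.
\]
Since $f$ is convex in $L$, a point $(X,L)$ is \emph{stationary} exactly when
$\nabla_Xh(X,G)=0$ and $L$ minimizes $f(X,\cdot)$ on $\mathcal L^K$.

\section{Optimization Algorithm}\label{sec:alg}
The method of \cite{ps} introduces copies $C,D$ of $L$ and multipliers $P,S$. All
these matrices are symmetric. The copy $C$ enters only through $u_{ij}=Ac_{ij}$,
$i\ne j$. Set $w=(G,u)$ and $y=(P,S)$, and define
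\[
\cU w=\big((FG_kF^T)_k,(u_{ij})_{i\ne j}\big),\qquad
\cV D=\big((D_k)_k,(Ad_{ij})_{i\ne j}\big).
\]
The linear constraints are $\cU w=\cV D$, and $\cU^T\cU=I$. The sign constraint can
be imposed in either of two places.
\begin{itemize}
\item \textbf{Version D} is the PADMM of \cite{ps}. Here
$\varphi(w)=\sum_k(\gamma\tr G_k-\omega_k\log\det G_k)+\beta\sum_{i\ne j}\|u_{ij}\|$,
with $\varphi=+\infty$ unless every $G_k\succ0$. The function $\iota(D)$ is the
indicator of $\{d_{ii}\ge0,\ d_{ij}\le0\text{ for }i\ne j\}$.
\item \textbf{Version C} adds the indicator of $\{c_{ij}\le0\text{ for }i\ne j\}$ to
$\varphi$ and takes $\iota=0$.
\end{itemize}
Both are reformulations of \eqref{eq:f}. With
\[
L_\rho(X,w,D,y)=h(X,G)+\varphi(w)+\iota(D)+\langle y,\cU w-\cV D\rangle
+\tfrac\rho2\|\cU w-\cV D\|^2
\]
and $\Theta=\operatorname{Diag}(\tau_2I,\tau_3I)$ acting on $(G,u)$, the iteration is
\begin{equation}\label{eq:admm}
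\begin{aligned}
X^{m+1}&=\argmin_X\ h(X,G^m)+\tfrac{\tau_1}2\|X-X^m\|^2,\\
w^{m+1}&=\argmin_w\ L_\rho(X^{m+1},w,D^m,y^m)+\tfrac12\|w-w^m\|_\Theta^2,\\
D^{m+1}&=\argmin_D\ L_\rho(X^{m+1},w^{m+1},D,y^m)+\tfrac{\tau_4}2\|D-D^m\|^2,\\
y^{m+1}&=y^m+\rho(\cU w^{m+1}-\cV D^{m+1}).
\end{aligned}
\end{equation}
The second line separates into the $G$-step and the $C$-step of \cite{ps}.

\begin{remark}
With $W=(\rho+\tau_4)I+\rho J$, Algorithm~1 of \cite{ps} evaluates the off-diagonal
$D$-step as
\begin{equation}\label{eq:clip}
d_{ij}^{m+1}=\big[W^{-1}\big(p_{ij}^m+A^Ts_{ij}^m+\rho l_{ij}^{m+1}
+\rho Jc_{ij}^{m+1}+\tau_4d_{ij}^m\big)\big]_- .
\end{equation}
This is the minimizer in \eqref{eq:admm} when $J$ is diagonal, but not in general.
Like the proof in \cite{ps}, we analyze exact minimizers. Version C uses
\eqref{eq:clip} without the clipping. Its $C$-step projects onto the cone
$\{Ac:c\le0\}$ before shrinking, which for diagonal $J$ amounts to clipping $c$.
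\end{remark}

\section{Theoretical Guarantees}\label{sec:theory}
\subsection{Convergence Analysis}
We use two conditions. The first is taken from \cite{ps}. The second is strict
complementarity, an analogue of strict dual feasibility for the lasso.
\begin{itemize}
\item[(A1)] $J\succ0$.
\item[(SC)] Whenever $(X,L)$ is stationary and $l_{ij}=0$, the convex problem of
Version D with this $X$ fixed has KKT multipliers with $\|s_{ij}\|<\beta$.
\end{itemize}

\begin{theorem}\label{thm:conv}
Assume (A1). Fix any $\rho,\tau_2,\tau_3,\tau_4>0$ and any initial point with
$G_k^0\succeq0$. Consider either version of \eqref{eq:admm}, and for Version D with
$K\ge2$ assume (SC). Then there is $\bar\tau$ such that, for every $\tau_1\ge\bar\tau$:
\begin{enumerate}
\item[(i)] the sequence $(X^m,G^m,C^m,D^m,P^m,S^m)$ has finite length;
\item[(ii)] it converges, and $(X^m,L^m)$ tends to a stationary point of \eqref{eq:f}.
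\end{enumerate}
\end{theorem}
\textit{Proof:} See Appendix~\ref{app:conv}.

\begin{remark}
These are conclusions (i) and (ii) of \cite[Thm.~1]{ps}. That theorem also asserts the
K\L{} property of a modified Lagrangian, which holds because that function is
definable (see Appendix~\ref{app:conv}). Its condition (A2), which restricts $\rho$ and
$\tau_3$ but allows every $\tau_1>0$, is not used here. The threshold $\bar\tau$ depends on
the data, the other parameters and the initial point. It comes from compactness and is
not explicit.
\end{remark}

\subsection{Non-asymptotic Error Analysis}
Let $a$ be the number of ordered pairs $i\ne j$ with $l_{ij}^*\ne0$. Let
$\nu=\max_{k,i}[(L_k^*)^\dagger]_{ii}$ and $0<\tau\le\min_k\omega_k$. We impose
Assumptions 2, 3 and 5 of \cite{ps} in the following form, which involves the estimate
$\hat L$ as well as the truth: for all $k$ and $H$,
\begin{equation}\label{eq:ass}
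\|X_k^*\|\le B_X,\qquad \|L_k^*\|_2,\|\hat L_k\|_2\le\lambda,\qquad
\|M_k\odot H\|^2+\sigma_k^2\tr(H^T\hat L_kH)\ge\bar\alpha_kp_k\|H\|^2 .
\end{equation}

\begin{theorem}\label{thm:stat}
Suppose that $n_k\ge2\ln N$ and $p_kNn_k\ge\ln N$ for all $k$, and that
$\gamma\ge16\nu\sqrt{\ln N/n}$. With probability at least $1-2K/N$, every stationary
point $(\hat X,\hat L)$ for which \eqref{eq:ass} holds satisfies
\[
\|\hat L-L^*\|\le\frac{\lambda^2\sqrt K\,\xi(2B_X+\xi)}{\tau n}
+\frac{\lambda^2\sqrt a}{\tau}\big(2\gamma\sqrt K+\beta\|A\|_2\big),\qquad
\xi=\max_k\frac{\sigma_k\sqrt{6p_kNn_k}+\sigma_k^2\lambda B_X}{\bar\alpha_kp_k}.
\]
\end{theorem}
\textit{Proof:} See Appendix~\ref{app:stat}.

\begin{remark}
If $\beta\le\gamma=16\nu\sqrt{\ln N/n}$, then, since $K\le1/\tau$, the second term is at most
$32(1+\|A\|_2)\lambda^2\nu\tau^{-3/2}\sqrt{a\ln N/n}$. This is the sampling rate claimed in
\cite{ps}. The first term is weaker than the one claimed there, since it does not vanish
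as $n\to\infty$. Proposition~\ref{prop:stat} shows that a non-vanishing term is necessary.
\end{remark}

\section{Counterexamples}\label{sec:counter}
\subsection{A Periodic Orbit}
When $K=A=\beta=1$, condition (A2) of \cite{ps} asks for $\tau_1,\dots,\tau_4>0$ and some
$\theta_0>\max\{1,1/\rho\}$ with $\rho+\tau_3>4\theta_0(1+\tau_3)^2/\rho$. It holds with
$\theta_0=2$ if $\tau_3=1$ and $\rho\ge6$.

\begin{proposition}\label{prop:cycle}
There are data and parameters satisfying (A1) and (A2) for which \eqref{eq:admm} has a
nonconstant orbit of period $12$. This holds for both versions and for \eqref{eq:clip}.
\end{proposition}
\begin{IEEEproof}
Take $N=2$, $K=n=A=\beta=\gamma=\tau_3=1$, $\sigma_1=10$, a full mask and $Y=(18,-18)^T$.
We seek iterates of the form
\[
X=\begin{pmatrix}x\\-x\end{pmatrix},\quad G=g,\quad
D=\frac12\begin{pmatrix}b&-d\\-d&b\end{pmatrix},\quad
P=\frac12\begin{pmatrix}r&-p\\-p&r\end{pmatrix},\quad
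c_{12}=-\frac c2,\quad s_{12}=-\frac s2,
\]
with $g,b,c,d>0$, so that no sign constraint is active. Write
$\Delta x_m=x_m-x_{m-1}$. The updates are then equivalent to
\begin{gather}
(x_m-18)/100+g_{m-1}x_m+\tfrac{\tau_1}2\Delta x_m=0,\label{eq:x}\\
-1/g+2x^2+1+\tfrac12(r+p)+\tfrac\rho2\Delta(b+d)+\tau_2\Delta g=0,\label{eq:g}\\
\Delta r=\rho(g-b),\qquad\Delta p=\rho(g-d),\qquad\Delta s=\rho(c-d),\notag\\
r=\tau_4\Delta b,\qquad p+s=\tau_4\Delta d,\qquad 2+s+\rho\Delta d+\Delta c=0.\notag
\end{gather}
We apply a Lyapunov--Schmidt reduction in the space of $12$-periodic sequences. There
$\Delta$ has the eigenvalues $\zeta=1-e^{-\mathrm i\pi j/6}$.

For large $\tau_4$, the last six equations determine $b,c,d,r,p,s$ from $g$. The means of
$b,c,d$ equal that of $g$, and the means of $r,p,s$ are $0,2,-2$. On a mode
$\zeta\ne0$, put $t=\tau_4+\rho(\rho+1)/(\rho+\zeta^2)$. Elimination gives
$b=\rho g/(\rho+\tau_4\zeta^2)$, $p=t\zeta d$ and $d=\rho g/(\rho+t\zeta^2)$.
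For $\tau_1$ near $0$, \eqref{eq:x} determines $x$ smoothly from $g>0$. Hence
\eqref{eq:g} becomes
\[
E(g):=-1/g+2x^2+2+(H+\tau_2\Delta)g=0,
\]
where $H$ annihilates constants and multiplies the mode $\zeta\ne0$ by
\[
\frac{\rho\zeta}2\Big(\frac{\rho+\tau_4}{\rho+\tau_4\zeta^2}+\frac{\rho+t}{\rho+t\zeta^2}\Big).
\]
This factor is smooth in $1/\tau_4$ near $0$, where it equals $\rho/\zeta$.

The constant sequence $g=1/20$, with $x=3$, solves $E=0$ for all parameters. At
$\tau_1=1/\tau_4=0$ we have $x_m=18/(1+100g_{m-1})$. There the derivative of $E$ at
$g=1/20$ multiplies constants by $-200$, and the mode $\zeta\ne0$ by
\[
-200+(600+\tau_2)\zeta+\rho/\zeta .
\]
For $\rho=200$ and $\tau_2=200(\sqrt3-1)$, this vanishes exactly at
$\zeta=1-e^{\pm\mathrm i\pi/6}$, because these two numbers have sum and product
$2-\sqrt3$. Let $\Pi$ be the corresponding real plane and $\chi_m=\cos(\pi m/6)$.

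For $v\in\Pi^\perp$, the map $\epsilon^{-1}E(1/20+\epsilon(\chi+v))$ extends smoothly to
$\epsilon=0$. It vanishes at $\epsilon=0$, $v=0$ and the parameters just chosen. Its
derivative in $v$ maps $\Pi^\perp$ onto itself. Its derivatives in $\rho$ and $\tau_2$ are
$(\Delta|_\Pi)^{-1}\chi$ and $\Delta\chi$, which span $\Pi$ because $\zeta^2$ is not real.
The implicit function theorem gives a solution $(v,\rho,\tau_2)$ for all small positive
$\epsilon,\tau_1,1/\tau_4$. Taking $\epsilon$ small last keeps $g,b,c,d$ positive. Since
$\rho$ is near $200$ and $\tau_2>0$, (A2) holds.
\end{IEEEproof}

\subsection{The Clipped Update}
Below, the weight of a pair in graph $k$ is $-[L_k]_{ij}$. The derivative of
$\log\det G_k$ in this weight is the effective resistance
$R_{ij}=e_{ij}^TL_k^\dagger e_{ij}$.

\begin{proposition}\label{prop:clip}
Let $K=2$, $J\succ0$ and $J_{12}\ne0$. There is an instance of \eqref{eq:f} on which the
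iteration using \eqref{eq:clip} never converges to a stationary point, whatever the
initial point and $\rho,\tau_1,\dots,\tau_4>0$.
\end{proposition}
\begin{IEEEproof}
Take $N=3$, $n_1=n_2=1$, $\alpha=1/4$, $\sigma_k=\sigma$, full masks, $Y_1=(1,0,-1)^T$ and
$Y_2=0$. At $X=Y$ and $\beta=0$, the derivative of $2f$ in a weight is
$(x_i-x_j)^2+1-R_{ij}$. The unique minimizer in $L$ therefore consists of the path
$1$--$2$--$3$ with weights $1/2$ and the triangle with weights $2/3$. The derivative in the
missing weight of the path is $1$.

At a stationary point, differentiating $f(X,tL)$ at $t=1$ gives
$\gamma\sum_k\tr G_k\le2$. Thus $X_k=(I+\sigma^2L_k)^{-1}Y_k\to Y_k$ as $\sigma\to0$.
By continuity of the minimizer, for small $\sigma,\beta>0$ every stationary point has
$[L_2]_{13}<0$. Moreover, the gradient $\mu$ of $f$ in the two weights of the pair
$\{1,3\}$ has $\mu_1>0=\mu_2$.

Suppose that the iterates converge to such a point. In the limit, the multiplier steps
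give $c_{13}=d_{13}=l_{13}$, and the diagonal $D$-step gives $p_{ii}=0$. The $G$- and
$C$-steps then give $\mu=2(p_{13}+A^Ts_{13})$. So \eqref{eq:clip} reads
$l_{13}=[l_{13}+W^{-1}\mu/2]_-$. Its second coordinate forces $[W^{-1}]_{21}\mu_1=0$,
which contradicts $J_{12}\ne0$.
\end{IEEEproof}

\subsection{The Error Bound}
Take $N=3$, $K=A=p_1=1$ and $\tau=1/2$. Let $L^*$ be the path $1$--$2$--$3$ with weights
$\ell=10^{-5}$, and let $\sigma_1^2=100/\ell$. For large $n$ and admissible $\alpha$, the
hypotheses of \cite[Thm.~2]{ps} hold with $\bar\alpha_1=1$ and, with probability tending to
one, $B_X=O(\sqrt n)$. The bound claimed there, with probability at least $1/3$, tends to
$24\cdot4\cdot(3\ell)^2\cdot2^{3/2}\cdot\frac23<\ell/50$. The next result contradicts it.

\begin{proposition}\label{prop:stat}
In this example, with probability tending to one as $n\to\infty$, every stationary point
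for every $\alpha\ge0$ and $\beta>0$ has $\|\hat L-L^*\|>\ell/10$.
\end{proposition}
\begin{IEEEproof}
The eigenvalues of $G^*$ are $\ell$ and $3\ell$. By the law of large numbers,
$\|F^TY\|^2/n\le202/\ell$ with probability tending to one. Suppose that
$\|\hat L-L^*\|\le\ell/10$, so that $0.9G^*\preceq\hat G\preceq1.1G^*$. Put
$V_{ij}=\|e_{ij}^T\hat X\|^2/n$. Since $F^T\hat X=(I+\sigma_1^2\hat G)^{-1}F^TY$, we get
$V_{13}\le2\cdot202/(91^2\ell)<0.05/\ell$.

Optimality in the weights gives $R_{ij}\le V_{ij}+2\gamma+2\beta$, with equality on the
edge $\{1,2\}$. Therefore $V_{13}\ge R_{13}-R_{12}\ge(2/1.1-1/0.9)/\ell>0.7/\ell$, a
contradiction.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
Both guarantees of \cite{ps} need correction, and the corrected forms have short proofs
based on convexity in the Laplacians. Two questions remain. We do not know whether (SC)
can be removed for Version D with $K\ge2$, and we have no explicit value for $\bar\tau$.

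\appendices
\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Beyond elementary convex analysis, we use only the K\L{} inequality. Functions built from
polynomials and logarithms by inequalities and infima are definable in an o-minimal
structure \cite{wilkie}. Proper lower semicontinuous definable functions have the K\L{}
property \cite{kurdyka,abrs}. We need its uniform form \cite[Lemma~6]{bst}:

\emph{If $\Phi$ is $C^1$ and definable, $\cK$ is compact and $\Phi_\infty\in\Phi(\cK)$, then
there are $\eta>0$ and a concave increasing $C^1$ function
$\psi:(0,\eta)\to(0,\infty)$ such that}
\begin{equation}\label{eq:kl}
\psi'(\Phi(X)-\Phi_\infty)\,\|\nabla\Phi(X)\|\ge1
\quad\text{for }X\in\cK\text{ with }0<\Phi(X)-\Phi_\infty<\eta .
\end{equation}

For $z=(w,D,y)$, define
\[
Tz=\big(\partial\varphi(w)+\cU^Ty,\ \partial\iota(D)-\cV^Ty,\ \cV D-\cU w\big).
\]
Let $b(X)$ have $G$-component $(B_k(X))_k$ and all other components zero. Then
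$Z(X)=\{z:0\in b(X)+Tz\}$ is the KKT set of the convex problem with $X$ fixed.

The operator $T$ is a convex subdifferential plus a skew linear map. Its graph is
therefore closed, and for $v\in Tz$ and $v'\in Tz'$,
\begin{equation}\label{eq:mono}
\langle v-v',z-z'\rangle\ge\sum_k\omega_k\langle (G_k')^{-1}-G_k^{-1},G_k-G_k'\rangle
\ge\sum_k\frac{\omega_k\|G_k-G_k'\|^2}{\|G_k\|_2\|G_k'\|_2}.
\end{equation}
The last step holds because each inner product equals
$\|G_k^{-1/2}(G_k-G_k')(G_k')^{-1/2}\|^2$.

Componentwise, $v\in b(X)+Tz$ gives
\begin{equation}\label{eq:rows}
\cV D-\cU w=v_y,\qquad
F^TP_kF=\omega_kG_k^{-1}-\gamma I-B_k(X)+v_{G,k},\qquad
p_{ii}=-v_{D,ii}\ \text{ if }d_{ii}>0 .
\end{equation}
For $i\ne j$, it also gives
\begin{align}
&\text{Version C:}&&p_{ij}+A^Ts_{ij}+v_{D,ij}=0,\label{eq:rowC}\\
&\text{Version D:}&&p_{ij}+A^Ts_{ij}+v_{D,ij}\in\{\mu\ge0:\mu^Td_{ij}=0\},\qquad
v_{u,ij}-s_{ij}\in\beta\,\partial\|u_{ij}\|.\label{eq:rowD}
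\end{align}
Note that $F^TP_kF$ and the diagonal of $P_k$ determine $P_k$ linearly. Indeed,
$2[P_k]_{ij}=[P_k]_{ii}+[P_k]_{jj}-e_{ij}^TP_ke_{ij}$ and $e_{ij}=FF^Te_{ij}$.

\begin{lemma}[Proximal-Point Form]\label{lem:ppa}
Put $z^m=(w^m,D^{m-1},y^{m-1})$. There is $\cM\succ0$, independent of $\tau_1$, such that
$\cM(z^m-z^{m+1})\in b(X^{m+1})+Tz^{m+1}$ for all $m\ge1$.
\end{lemma}
\begin{IEEEproof}
Take $\cM(w,D,y)=((\rho I+\Theta)w+\cU^Ty,\ \tau_4D,\ \cU w+y/\rho)$. It is symmetric, with
quadratic form $\|w\|_\Theta^2+\tau_4\|D\|^2+\|y+\rho\,\cU w\|^2/\rho$. The third row of the
inclusion is the update $y^m-y^{m-1}=\rho(\cU w^m-\cV D^m)$. After this substitution, the
first two rows are the optimality conditions for $w^{m+1}$ and $D^m$.
\end{IEEEproof}

From now on, distances in $z$ are measured in the norm $\|\cdot\|_\cM$.

\begin{lemma}[Reduced Objective]\label{lem:phi}
Let $\Phi(X)=\min_{L\in\mathcal L^K}f(X,L)$.
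\begin{enumerate}
\item[(i)] The minimizer $G^\circ(X)$ exists and is unique. The set $Z(X)$ is nonempty and
is uniformly bounded for bounded $X$. Its points differ only in $S$.
\item[(ii)] $\Phi$ has the locally Lipschitz gradient $\nabla\Phi(X)=\nabla_Xh(X,G^\circ(X))$.
\item[(iii)] The $X^m$ lie in an affine space $\mathcal X$, independent of $\tau_1$, on which
$\Phi$ has compact sublevel sets.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) By (A1), the fusion penalty is at least $c\sum_k\tr G_k$ on $\mathcal L^K$ for some
$c>0$. Thus
\begin{equation}\label{eq:coer}
f(X,L)\ge h_0(X)+\sum_k\big(\langle B_k(X)+cI,G_k\rangle-\omega_k\log\det G_k\big).
\end{equation}
So a minimizer exists, and it is unique by strict convexity. For bounded $X$, comparison
with $G_k=I$ confines it to a compact set of positive definite matrices. The point
$G_k=I$ satisfies all sign constraints strictly, so multipliers exist by Slater's
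condition. With $v=0$, \eqref{eq:rows} determines and bounds $D$, $u$ and $P$, since
$G_k\succ0$ implies $d_{ii}>0$. Then \eqref{eq:rowC} or \eqref{eq:rowD} bounds $S$.

(ii) Taking $v=-b(X)$ and $v'=-b(X')$ in \eqref{eq:mono} shows that $G^\circ$ is locally
Lipschitz. As in Danskin's theorem, the gradient formula follows from
\[
h(X',G^\circ(X'))-h(X,G^\circ(X'))\le\Phi(X')-\Phi(X)\le h(X',G^\circ(X))-h(X,G^\circ(X)).
\]

(iii) Minimizing the right side of \eqref{eq:coer} over all $G_k\succ0$ gives
$\Phi(X)\ge h_0(X)+\sum_k\omega_k\log\det(B_k(X)+cI)+\text{const}$. Hence the linear map
$X\mapsto(M_k\odot X_k,F^TX_k)_k$ is bounded on each sublevel set. Let $\mathcal N$ be its
kernel. Since $h$ is invariant under translation by $\mathcal N$, the iterates stay in
$\mathcal X=X^0+\mathcal N^\perp$, where that map is injective.
\end{IEEEproof}

\begin{lemma}[Error Bound]\label{lem:eb}
Under the hypotheses of Theorem~\ref{thm:conv}, for all $R,\epsilon>0$ there is $\kappa$
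such that
\[
\dist(z,Z(X))\le\max\{\kappa\|v\|,\ \epsilon\|\nabla\Phi(X)\|\}
\quad\text{whenever }v\in b(X)+Tz\text{ and }\|X\|,\|z\|\le R .
\]
\end{lemma}
\begin{IEEEproof}
Otherwise there is a sequence of triples $(X,z,v)$ along which $\delta=\dist(z,Z(X))$
satisfies $\delta>\epsilon\|\nabla\Phi(X)\|$ and $v=o(\delta)$. As $\delta$ is bounded,
$v\to0$. Pass to a subsequence with $(X,z)\to(\bar X,\bar z)$. Then $\bar z\in Z(\bar X)$,
so $\bar G_k\succ0$ and eventually $d_{ii}>0$.

Let $z^\circ\in Z(X)$ be nearest to $z$. By \eqref{eq:mono},
$\|G-G^\circ\|^2=O(\|v\|\delta)$, so $G-G^\circ=o(\delta)$. By \eqref{eq:rows}, the
differences $D-D^\circ$, $u-u^\circ$ and $P-P^\circ$ are $o(\delta)$ too. It remains to show
that $S$ is within $o(\delta)$ of the $S$-part of $Z(X)$, which gives the contradiction
$\delta=o(\delta)$. In Version C, this is immediate from \eqref{eq:rowC}.

In Version D, the conditions on $S$ separate over the pairs $\{i,j\}$. Dropping the indices,
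the admissible set for one pair is
\[
\Sigma(X)=\{s:\ \|s\|\le\beta,\ p^\circ+A^Ts\ge0\}.
\]
To see this, note that for $s$ in this set, \eqref{eq:rowD} with $v=0$ asks that the
nonnegative numbers $\beta\|u^\circ\|+s^Tu^\circ$ and $-(p^\circ+A^Ts)^Td^\circ$ vanish.
Their sum is independent of $s$, because $u^\circ=Ad^\circ$, and it is zero at $s^\circ$.

By \eqref{eq:rowD}, our $s$ violates the inequalities defining $\Sigma(X)$ by at most
$o(\delta)$. If $K=1$, they describe two intersecting intervals, so
$\dist(s,\Sigma(X))=o(\delta)$ and we are done. If $K\ge2$, each pair falls under one of
three cases.
\begin{enumerate}
\item[(a)] $\bar u\ne0$. Then $s=-\beta u/\|u\|+o(\delta)=s^\circ+o(\delta)$.
\item[(b)] $\Sigma(\bar X)$ has a point of norm less than $\beta$. Shift it slightly along
$A^{-T}\mathbf 1$. The new point satisfies all the inequalities defining $\Sigma(X)$ with
a fixed margin, for $X$ near $\bar X$. Moving $s$ a fraction $o(\delta)$ of the way to it
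lands in $\Sigma(X)$.
\item[(c)] Neither holds. Then $\Sigma(\bar X)$ is a convex subset of a sphere, hence a
single point. Both $s$ and $s^\circ$ converge to that point.
\end{enumerate}
In every case $\dist(s,\Sigma(X))\to0$. Thus $\delta\to0$, and so $\nabla\Phi(\bar X)=0$.
The limit is therefore stationary, and (SC) excludes (c). Cases (a) and (b) give the
required $o(\delta)$.
\end{IEEEproof}

\textit{Proof of Theorem~\ref{thm:conv}:} Write
\[
\delta_m=\dist(z^m,Z(X^m)),\qquad g_m=\|\nabla\Phi(X^m)\|,\qquad t_m=\|X^{m+1}-X^m\|.
\]
We take $\tau_1\ge1$ and enlarge it finitely many times. No constant chosen in Steps 1--4
depends on $\tau_1$ or $m$.

\emph{Step 1: constants.} The $X$-step satisfies
$\tau_1(X^{m+1}-X^m)=-\nabla_Xh(X^{m+1},G^m)$. Convexity of $h(\cdot,G^m)$ then gives
$\tau_1t_m\le\|\nabla_Xh(X^m,G^m)\|$. In particular $t_0=O(1/\tau_1)$. Also $\delta_1$ is
bounded, since $w^1$ depends continuously on $X^1$. Define the compact set
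\[
\cK=\Big\{X\in\mathcal X:\ \Phi(X)\le\max_{\|X'-X^0\|\le1}\Phi(X')\Big\},
\]
and let $\bar\delta$ bound both $\delta_1$ and $\max_\cK\|\nabla\Phi\|$. Call $m\ge1$
\emph{good} if $X^m\in\cK$ and $\delta_m\le\bar\delta$.

For $z^\circ\in Z(X^{m+1})$, Lemma~\ref{lem:ppa} and \eqref{eq:mono} give
$\langle z^m-z^{m+1},z^{m+1}-z^\circ\rangle_\cM\ge0$. Choosing $z^\circ$ nearest to $z^m$
yields
\begin{equation}\label{eq:fejer}
\delta_{m+1}^2+\|z^{m+1}-z^m\|_\cM^2\le r_m^2,\qquad r_m:=\dist(z^m,Z(X^{m+1})).
\end{equation}
So, for good $m$, the iterates with indices $m$ and $m+1$ and their KKT sets lie in fixed
balls. By Lemma~\ref{lem:phi}(ii), there is $\Lambda\ge1$ such that $\nabla\Phi$ is
$\Lambda$-Lipschitz there and, for good $m$,
\begin{equation}\label{eq:grad}
\|\nabla\Phi(X^m)+\tau_1(X^{m+1}-X^m)\|
=\|\nabla_Xh(X^m,G^\circ(X^m))-\nabla_Xh(X^{m+1},G^m)\|\le\Lambda(\delta_m+t_m).
\end{equation}
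Since $|g_{m+1}-g_m|\le\Lambda t_m$, for $\tau_1\ge4\Lambda$ this implies
\begin{equation}\label{eq:step}
\tau_1t_m\le2\big(\min\{g_m,g_{m+1}\}+\Lambda\delta_m\big).
\end{equation}
Fix $\epsilon=1/(4\Lambda)$.

\emph{Step 2: tracking.} We claim that there is $q<1$ such that, for large $\tau_1$ and
good $m$,
\begin{equation}\label{eq:track}
\delta_{m+1}\le\max\{q\delta_m,\ \epsilon g_{m+1}\}.
\end{equation}
Lemmas~\ref{lem:ppa} and~\ref{lem:eb} give $\kappa>0$ with
$\delta_{m+1}\le\max\{\kappa\|z^{m+1}-z^m\|_\cM,\epsilon g_{m+1}\}$. Define $\theta>0$ by
$(1+3\theta)^2=1+\kappa^{-2}$. Apply Lemma~\ref{lem:eb} again, now with tolerance
$\theta\epsilon/2$, to the point of $Z(X^m)$ nearest to $z^m$, taking $X=X^{m+1}$ and
$v=b(X^{m+1})-b(X^m)$. For some constant $\kappa'$,
\begin{equation}\label{eq:r}
r_m\le\delta_m+\kappa't_m+\tfrac12\theta\epsilon g_{m+1}
\le(1+\theta)\delta_m+\theta\epsilon g_{m+1},
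\end{equation}
where the second inequality follows from \eqref{eq:step} for large $\tau_1$. If
$\delta_{m+1}>\epsilon g_{m+1}$, then \eqref{eq:fejer} and \eqref{eq:r} give
\[
(1+3\theta)\delta_{m+1}\le r_m\le(1+\theta)\delta_m+\theta\delta_{m+1}.
\]
This proves \eqref{eq:track} with $q=(1+\theta)/(1+2\theta)$.

\emph{Step 3: the initial phase.} Let $m_0\le\infty$ be the first $m\ge1$ with
$\delta_m\le\epsilon g_m$. Take $\tau_1$ so large that
$t_0+10\Lambda\bar\delta/((1-q)\tau_1)\le1$. Then $1$ is good. If $m<m_0$ and $1,\dots,m$
are good, \eqref{eq:track} and \eqref{eq:step} give
\[
\epsilon g_m<\delta_m\le q^{m-1}\bar\delta,\qquad \tau_1t_m\le10\Lambda\delta_m .
\]
Summing the steps gives $\|X^{m+1}-X^0\|\le1$, so $m+1$ is good by \eqref{eq:track}. If
$m_0=\infty$, then $\delta_m$, $g_m$ and $t_m$ are summable, and we go to Step 5. Otherwise
$m_0$ is good.

\emph{Step 4: the descent phase.} Let $m$ be good with $\delta_m\le\epsilon g_m$. By
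\eqref{eq:step}, $\tau_1t_m\le3g_m$. So for large $\tau_1$ we have
$\Lambda t_m\le\min\{1-q,\frac14\}g_m$. Then $g_{m+1}\ge qg_m$, and \eqref{eq:track} gives
$\delta_{m+1}\le\epsilon g_{m+1}$.

The right side of \eqref{eq:grad} is now at most $g_m/2$. Hence $g_m\le2\tau_1t_m$, and
the step makes an angle of at most $\pi/6$ with $-\nabla\Phi(X^m)$. Consequently
\begin{equation}\label{eq:desc}
\Phi(X^m)-\Phi(X^{m+1})\ge\tfrac{\sqrt3}2g_mt_m-\tfrac\Lambda2t_m^2\ge\tfrac12g_mt_m .
\end{equation}
Thus $m+1$ is good, and by induction these estimates hold for all $m\ge m_0$.

Let $\Phi_\infty=\lim\Phi(X^m)$ and $E_m=\Phi(X^m)-\Phi_\infty$. If $E_m=0$ for some
$m\ge m_0$, then \eqref{eq:desc} and $\tau_1t_m\le3g_m$ show that all later steps vanish.
Otherwise, concavity, \eqref{eq:desc} and \eqref{eq:kl} give, for large $m$,
\[
\psi(E_m)-\psi(E_{m+1})\ge\tfrac12\psi'(E_m)g_mt_m\ge\tfrac12t_m .
\]
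Either way $t_m$ is summable. So are $g_m\le2\tau_1t_m$ and $\delta_m\le\epsilon g_m$.

\emph{Step 5: conclusion.} By \eqref{eq:fejer} and \eqref{eq:r},
$\sum_m\|z^{m+1}-z^m\|_\cM<\infty$. Together with $\sum_mt_m<\infty$ and
$c_{ij}=A^{-1}u_{ij}$, this proves (i). By Lemma~\ref{lem:ppa} and closedness of the graph of
$T$, the limit satisfies $z^\infty\in Z(X^\infty)$. Since $g_m\to0$, we also have
$\nabla_Xh(X^\infty,G^\infty)=0$. This proves (ii). \hfill$\square$

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}
We follow the standard argument for decomposable penalties \cite{neg}; see \cite{yuan} for
its use with fused Laplacians.

\emph{Two events.} A $\chi^2_m$ variable $U$ satisfies
$|U/m-1|\le2\sqrt{t/m}+2t/m$ with probability at least $1-2e^{-t}$ \cite[Lemma~1]{lm}.
For $t=3\ln N$ and $m=n_k\ge2\ln N$, this deviation is at most $8\sqrt{\ln N/n_k}$. Now
$\|e_{ij}^TX_k^*\|^2$ is a $\chi^2_{n_k}$ variable times
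$e_{ij}^T(L_k^*)^\dagger e_{ij}\le4\nu$. Put
$E_k=\omega_k(L_k^*)^\dagger-X_k^*X_k^{*T}/n$. By a union bound, with probability at least
$1-K/N$,
\begin{equation}\label{eq:conc}
|e_{ij}^TE_ke_{ij}|\le32\nu\sqrt{\ln N/n}\le2\gamma\quad\text{for all $k$ and $i<j$.}
\end{equation}
Each entry $x$ of $M_k\odot\Xi_k$ has
$\mathbb E\,e^{x^2/(4\sigma_k^2)}=1+(\sqrt2-1)p_k\le e^{p_k/2}$. By Markov's inequality,
$\|M_k\odot\Xi_k\|^2\le6\sigma_k^2p_kNn_k$ fails with probability at most
$e^{-p_kNn_k}\le1/N$. All these bounds hold together with probability at least $1-2K/N$.

\emph{Signals.} For $H=\hat X_k-X_k^*$, stationarity gives
$M_k\odot H+\sigma_k^2\hat L_kH=M_k\odot\Xi_k-\sigma_k^2\hat L_kX_k^*$. Pairing with $H$ and
using \eqref{eq:ass} gives $\|H\|\le\xi$. Hence
$\|B_k(\hat X)-B_k(X^*)\|\le\xi(2B_X+\xi)/n$.

\emph{Laplacians.} Let $\Delta=\hat L-L^*$ and
$\mathcal P(L)=\gamma\|L\|_{1,\mathrm{off}}+\beta\sum_{i\ne j}\|Al_{ij}\|$. Testing the
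optimality condition for $\hat L$ against $L^*$ gives
\[
\sum_k\langle B_k(\hat X)-\omega_k\hat G_k^{-1},\hat G_k-G_k^*\rangle
\le\mathcal P(L^*)-\mathcal P(\hat L).
\]
With the second inequality of \eqref{eq:mono}, this yields
\[
\frac\tau{\lambda^2}\|\Delta\|^2\le\frac{\sqrt K\,\xi(2B_X+\xi)}n\|\Delta\|
+\sum_k\langle E_k,\Delta_k\rangle+\mathcal P(L^*)-\mathcal P(\hat L).
\]
Since $\Delta_k=-\sum_{i<j}[\Delta_k]_{ij}e_{ij}e_{ij}^T$, \eqref{eq:conc} bounds the sum
over $k$ by $\gamma\|\Delta\|_{1,\mathrm{off}}$. In
$\gamma\|\Delta\|_{1,\mathrm{off}}+\mathcal P(L^*)-\mathcal P(\hat L)$, a pair with
$l_{ij}^*=0$ contributes at most zero. Each of the other $a$ pairs contributes at most
$(2\gamma\sqrt K+\beta\|A\|_2)\|\hat l_{ij}-l_{ij}^*\|$. Apply the Cauchy--Schwarz inequality
over these pairs and divide by $\|\Delta\|$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{yuan} Y. Yuan, D. W. Soh, X. Yang, K. Guo, and T. Q. S. Quek, ``Joint network
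topology inference via structured fusion regularization,'' arXiv:2103.03471, 2021.
\bibitem{ps} C. Peng and X. Shen, ``Learning time-varying graphs from incomplete graph
signals,'' arXiv:2510.17903, 2025.
\bibitem{bot} R. I. Bo\c t and D.-K. Nguyen, ``The proximal alternating direction method of
multipliers in the nonconvex setting: convergence analysis and rates,'' arXiv:1801.01994, 2018.
\bibitem{yashtini} M. Yashtini, ``Multi-block nonconvex nonsmooth proximal ADMM: convergence
and rates under Kurdyka--\L ojasiewicz property,'' arXiv:2009.04014, 2020.
\bibitem{eb} J. Eckstein and D. P. Bertsekas, ``On the Douglas--Rachford splitting method and
the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.},
vol.~55, 1992.
\bibitem{hy} B. He and X. Yuan, ``Convergence analysis of primal-dual algorithms for a
saddle-point problem: from contraction perspective,'' \emph{SIAM J. Imaging Sci.}, vol.~5, 2012.
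\bibitem{sv} E. Suonper\"a and T. Valkonen, ``Linearly convergent bilevel optimization with
single-step inner methods,'' arXiv:2205.04862, 2022.
\bibitem{dv} N. Dizon and T. Valkonen, ``Differential estimates for fast first-order multilevel
nonconvex optimisation,'' arXiv:2412.01481, 2024.
\bibitem{zl} J. Zhang and Z.-Q. Luo, ``A proximal alternating direction method of multiplier
for linearly constrained nonconvex minimization,'' \emph{SIAM J. Optim.}, vol.~30, 2020.
\bibitem{ama} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent
methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol.~16, 2005.
\bibitem{lin} H. Lin, J. Yang, S. Chen, and S. Ma, ``Fixed-parameter ADMM for nonconvex
nonsmooth optimization,'' arXiv:2612.33172, 2026.
\bibitem{wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field
of real numbers by restricted Pfaffian functions and the exponential function,''
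\emph{J. Amer. Math. Soc.}, vol.~9, 1996.
\bibitem{kurdyka} K. Kurdyka, ``On gradients of functions definable in o-minimal structures,''
\emph{Ann. Inst. Fourier}, vol.~48, 1998.
\bibitem{abrs} H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, ``Proximal alternating
minimization and projection methods for nonconvex problems: an approach based on the
Kurdyka--\L ojasiewicz inequality,'' \emph{Math. Oper. Res.}, vol.~35, 2010.
\bibitem{bst} J. Bolte, S. Sabach, and M. Teboulle, ``Proximal alternating linearized
minimization for nonconvex and nonsmooth problems,'' \emph{Math. Program.}, vol.~146, 2014.
\bibitem{neg} S. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu, ``A unified framework for
high-dimensional analysis of $M$-estimators with decomposable regularizers,''
\emph{Statist. Sci.}, vol.~27, 2012.
\bibitem{lm} B. Laurent and P. Massart, ``Adaptive estimation of a quadratic functional by model
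selection,'' \emph{Ann. Statist.}, vol.~28, 2000.
\end{thebibliography}
\end{document}
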